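# The Price of Residual Control: Sharp Complexity of Three-Term Methods for Symmetric Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free conjugate gradient (CG) methods for nonlinear equations are commonly safeguarded by a line search that discards trial points with a large residual. We determine the cost of this safeguard for symmetric monotone systems that are $L$-Lipschitz and satisfy a global error bound with constant $\mu$. Let $\kappa=L/\mu\ge 8$, and suppose that only residuals of norm at most $K\|F(x_0)\|$ may be used to build directions. For span methods and for deterministic methods, in unrestricted dimension, the optimal number of such residuals needed to reach relative accuracy $\epsilon\le 1/2$ is, up to absolute constants,
$$\sqrt\kappa\,\ln\frac1\epsilon+\min\Big\{\kappa,\Big(\kappa^2\ln\frac{K^2}{K^2-1}\Big)^{1/3}\Big\}.$$
Thus $K=1$ gives the exponent $1$, every fixed $K>1$ gives the exponent $2/3$, and the CG exponent $1/2$ requires $K$ of order at least $\kappa^{1/4}$. A three-term method that knows $L$ and $\mu$ attains the bound, and its line search costs at most an extra factor $O(\ln\kappa)$ in evaluations. We also prove a lower bound of order $\kappa^{2/3}$ for hyperplane projection methods with span directions and a fixed angle test.

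**Keywords:** symmetric nonlinear equations; three-term CG method; nonmonotone line search; projection method; lower complexity bound

**MSC:** 65H10; 90C25; 90C60

## 1. Introduction

We study the equation
$$F(x)=0,\qquad x\in\mathbf R^n, \tag{1}$$
where $F$ is monotone and symmetric, that is, $F=\nabla f$ for a convex function $f$. Only $F$ can be evaluated. We write $F\in\mathcal F(L,\mu)$ if, in addition, the solution set $X^*$ is nonempty and
$$\|F(x)-F(z)\|\le L\|x-z\|,\qquad \mu\operatorname{dist}(x,X^*)\le\|F(x)\|\qquad(x,z\in\mathbf R^n). \tag{2}$$
This class contains all $\mu$-strongly monotone, $L$-Lipschitz symmetric maps. Throughout, $\kappa=L/\mu\ge8$.

Sabi'u, Aremu, Althobaiti and Shah [1] combined the scaling of Birgin and Martínez [2] with the three-term direction of [3] in a hyperplane projection method. They proposed symmetric systems as a further application. Existing solvers for such systems include the Gauss–Newton-based BFGS method [4], norm descent quasi-Newton methods [5], derivative-free CG methods [6], the spectral residual method [7] and inexact Newton methods [8]. All of these control $\|F\|$ along the iterates. Projection methods [1,9–11] instead test a trial point for a separating hyperplane.

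CG directions are used in the hope of keeping the speed they have on linear systems. For affine $F\in\mathcal F(L,\mu)$, the conjugate residual method needs $O(\sqrt\kappa\ln(1/\epsilon))$ steps and its residual never increases [12]. For nonlinear $F$, accelerated gradient methods attain the exponent $1/2$ [13,14], but the usual estimates allow their residuals to grow by a factor of order $\sqrt\kappa$. The best guarantee we know for a method whose residuals grow by at most a constant factor is $O(\kappa\ln(1/\epsilon))$, which the iteration $x_{k+1}=x_k-F(x_k)/L$ already has. We ask whether any choice of direction can have both CG speed and controlled residuals.

To make this precise, call a computed vector $F(x)$ *retained* if the method may use it to form later points. Iterates and difference quotients produce retained vectors, while rejected line search trials do not. We consider two types of methods.

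- **Type S (span methods).** Each point whose residual is retained lies in $x_0$ plus the span of the previously retained vectors. The coefficients are arbitrary and may depend on complete knowledge of $F$.
- **Type D (deterministic methods).** The points are arbitrary. At each call the method sees $\|F(x)\|$, and it sees the vector only if it then chooses to retain it. The total number of calls has some bound independent of $n$.

A method has *overshoot* $K\ge1$ if, on the class considered, all retained vectors have norm at most $K\|F(x_0)\|$. Its *cost* is the number of retained vectors up to and including the first one of norm at most $\epsilon\|F(x_0)\|$. Put
$$\omega(K)=\ln\frac{K^2}{K^2-1},\qquad \Gamma(\kappa,K)=\min\big\{\kappa,(\kappa^2\omega(K))^{1/3}\big\},$$
with $\omega(1)=\infty$. Theorems 1 and 2 show that, for $0<\epsilon\le1/2$ and either type, the optimal worst-case cost over $\mathcal F(L,\mu)$ and all dimensions is
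$$\Theta\big(\sqrt\kappa\ln(1/\epsilon)+\Gamma(\kappa,K)\big), \tag{3}$$
with absolute constants. For $\epsilon=1/2$ this gives the following orders.

| Overshoot | Optimal cost |
|---|---|
| $K=1$ | $\kappa$ |
| $K=1+1/\kappa$ | $\kappa^{2/3}(\ln\kappa)^{1/3}$ |
| $2\le K\le\kappa^{1/4}$ | $(\kappa/K)^{2/3}$ |
| $K\ge\kappa^{1/4}$ | $\sqrt\kappa$ |

A very small allowance for nonmonotonicity therefore changes the exponent, but no fixed allowance recovers the CG rate.

Several ingredients come from earlier work. Averaged linearizations are due to Wolfe [15] and Kiwiel [16]. The decreasing momentum at the end of our method follows the idea of Kim and Fessler [14]. Staggered thresholds and adversarial rotations go back to Nemirovsky and Yudin [17]. The exponent $2/3$ also occurs for ball optimization oracles [18] and for $(L_0,L_1)$-smooth functions [19], where large gradients remain available to the method. Vasin and Gasnikov [20] prove a different obstruction to acceleration, caused by inexact gradients. In our setting all evaluations are exact. To our knowledge, neither bound involving $\Gamma$ has appeared before.

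Section 2 derives the method, and Section 3 analyzes it. Section 4 proves the lower bounds and applies them to residual line searches and projection methods. Section 5 concludes.

## 2. The Residual-Controlled Three-Term Method

Write $F_k=F(x_k)$. The method stores a convex combination $p_k$ of past residuals and iterates
$$x_{k+1}=x_k-\frac1L(F_k+\beta_kp_k),\qquad p_{k+1}=p_k+\theta_k(F_{k+1}-p_k). \tag{4}$$
When $\beta_{k-1}>0$, the vector $p_{k-1}$ can be eliminated. The step is then a combination of the three terms $F_k$, $x_k-x_{k-1}$ and $F_k-F_{k-1}$.

The line search acts on the CG parameter $\beta_k$. Given a residual limit $M$, call an integer $\beta\ge0$ *admissible* at step $k$ if
$$\big\|F\big(x_k-(F_k+\beta p_k)/L\big)\big\|\le M. \tag{5}$$
Lemma 1 shows that $0$ is always admissible.

A parameter $A$ sets the momentum. With $\beta_k$ of order $\sqrt A$, about $\kappa/\sqrt A$ steps halve the residual. We will show that (5) can shorten only $O(A\omega)$ steps, with $\omega$ as in Step 0 below. Balancing these two counts determines $A$. A counter $T_k$ reduces the momentum near the end.

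**Algorithm 1** (one stage of the residual-controlled three-term method, RTT)

- **Step 0.** Given $x_0$ and $M\ge r:=\|F_0\|>0$, put $\omega=\omega(M/r)$. If $\omega>\kappa$, take $\lceil4\kappa\rceil$ steps $x_{k+1}=x_k-F_k/L$ and return the last point. Otherwise set
$$A=\min\{\kappa,8(\kappa/\omega)^{2/3}\},\qquad T_0=\lceil130\kappa\rceil,\qquad p_0=F_0,\qquad k=0.$$
- **Step 1.** If $T_k<8$, return $x_k$. Otherwise put $A_k=\min\{A,T_k\}$ and $B_k=\lfloor\sqrt{A_k/2}\rfloor-1$.
- **Step 2.** If $B_k$ is admissible, set $\beta_k=B_k$ (a *full* step). Otherwise bisect $\{0,\dots,B_k\}$ to find an admissible $\beta_k$ such that $\beta_k+1$ is not admissible (a *short* step). Compute $x_{k+1}$ from (4).
- **Step 3.** Put $h_k=\beta_k$ if $(F_{k+1}-p_k)^Tp_k>0$, and $h_k=\beta_k+1$ otherwise. Compute $p_{k+1}$ from (4) with $\theta_k=h_k/A_k$.
- **Step 4.** Set $T_{k+1}=T_k-h_k$, increase $k$, and go to Step 1.

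The RTT method repeats this stage from the last returned point. It keeps $M$ equal to $K$ times the residual norm at the original starting point. It retains only the vectors $F_k$, uses $O(n)$ storage, and is of both types S and D.

## 3. Analysis of the Global Complexity

Dividing $F$ by $L$, we assume $L=1$. We use the standard inequalities for convex functions with a $1$-Lipschitz gradient [13, Theorem 2.1.5]:
$$f(z)\le f(x)+F(z)^T(z-x)-\tfrac12\|F(z)-F(x)\|^2, \tag{6}$$
$$\|F(z)-F(x)\|^2\le(F(z)-F(x))^T(z-x). \tag{7}$$
Let $f^*=\min f$. Convexity and (2) give, at the start of a stage,
$$f(x_0)-f^*\le\kappa r^2. \tag{8}$$

**Lemma 1.** *The search in Step 2 is well defined, and $\|F_k\|\le M$ for all $k$. If $\omega>\kappa$, the returned point has residual norm at most $r/2$.*

**Proof.** Let $z=x-F(x)$ and $y=F(z)-F(x)$. By (7), $\|y\|^2\le-y^TF(x)$, so $\|F(z)\|^2\le\|F(x)\|^2-\|y\|^2$. By induction, $0$ is admissible and $\|F_k\|\le M$. The bisection keeps an admissible left endpoint and an inadmissible right endpoint until they are consecutive.

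By (6), $f(x)-f(z)\ge\frac12(\|F(x)\|^2+\|F(z)\|^2)\ge\|F(z)\|^2$. After $k$ such steps, (8) gives $k\|F_k\|^2\le\kappa r^2$. This proves the last assertion. □

In Lemmas 2–4 we assume $\omega\le\kappa$. Then $8\le A\le\kappa$, and every executed step satisfies
$$B_k\ge1,\qquad h_k\theta_k=h_k^2/A_k\le\tfrac12,\qquad 0\le\theta_k\le\tfrac14. \tag{9}$$
We define $A_k=\min\{A,T_k\}$ at the final index as well. Then $A_{k+1}\ge A_k-h_k=(1-\theta_k)A_k>0$.

Let $\ell_0$ be the tangent affine function of $f$ at $x_0$, and put
$$\ell_{k+1}(x)=(1-\theta_k)\ell_k(x)+\theta_k\big[f(x_{k+1})+F_{k+1}^T(x-x_{k+1})\big].$$
Then $\ell_k\le f$ and $\nabla\ell_k=p_k$. Introduce the nonnegative gaps
$$\delta_k=f(x_k)-\ell_k(x_k),\qquad \bar\delta_k=f(x_{k+1})-\ell_k(x_{k+1}),$$
which satisfy $\delta_{k+1}=(1-\theta_k)\bar\delta_k$. Finally, put
$$u_k=F_k-p_k,\qquad v_k=F_{k+1}-p_k,$$
$$D_k=\tfrac12\|v_k\|^2+2(v_k^Tp_k)_+,\qquad W_k=\|p_k\|^2+\frac{2\delta_k}{A_k}.$$
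Note that $W_0=r^2$.

**Lemma 2.** *Every step satisfies*
$$A_k\big(\|p_{k+1}\|^2-\|p_k\|^2\big)+2(\bar\delta_k-\delta_k)\le-\|u_k\|^2-D_k. \tag{10}$$
*Consequently, $W_{k+1}\le W_k-D_k/A_k$.*

**Proof.** We have $x_{k+1}-x_k=-u_k-(1+\beta_k)p_k$. Subtracting the increment of $\ell_k$ from (6) gives
$$\begin{aligned}
2(\bar\delta_k-\delta_k)&\le2v_k^T(x_{k+1}-x_k)-\|v_k-u_k\|^2\\
&=-\|u_k\|^2-\|v_k\|^2-2(1+\beta_k)v_k^Tp_k.
\end{aligned}$$
By (4) and (9),
$$A_k\big(\|p_{k+1}\|^2-\|p_k\|^2\big)\le2h_kv_k^Tp_k+\tfrac12\|v_k\|^2.$$
Step 3 ensures that $(1+\beta_k-h_k)v_k^Tp_k=(v_k^Tp_k)_+$. Adding the two inequalities proves (10). The last assertion follows because $\delta_{k+1}/A_{k+1}\le\bar\delta_k/A_k$. □

The next lemma is the central estimate. It shows that each short step enlarges the margin $M^2-W_k$ by a fixed factor.

**Lemma 3.** *A stage has at most $5A\omega$ short steps and at most $5T_0/\sqrt A+10\sqrt A$ full steps.*

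**Proof.** In a short step, the point $z=x_{k+1}-p_k$ has $\|F(z)\|>M$. Put $y=F(z)-F_{k+1}$. By (7), $y^Tp_k\le-\|y\|^2$. Since $F_{k+1}=p_k+v_k$,
$$\begin{aligned}
M^2<\|F(z)\|^2&\le\|F_{k+1}\|^2+2v_k^Ty-\|y\|^2\le\|F_{k+1}\|^2+\|v_k\|^2\\
&=\|p_k\|^2+2v_k^Tp_k+2\|v_k\|^2\le W_k+4D_k.
\end{aligned}$$
Lemma 2 now gives
$$M^2-W_{k+1}\ge\Big(1+\frac1{4A}\Big)(M^2-W_k).$$
The margin starts at $M^2-r^2>0$, never decreases, and never exceeds $M^2$. Hence there are at most $\omega/\ln(1+1/(4A))\le5A\omega$ short steps.

For $s\ge2$ we have $\lfloor s\rfloor-1\ge s/3$. A full step therefore has $h_k\ge B_k\ge\sqrt{A_k}/5$. If $T_k\ge A$, it reduces $T_k$ by at least $\sqrt A/5$. If $T_k<A$, it reduces $\sqrt{T_k}$ by at least $1/10$. Since $T_k$ is positive and nonincreasing, the second bound follows. □

**Lemma 4.** *The returned point has residual norm at most $r/2$.*

**Proof.** The stage terminates by Lemma 3. Let $j$ be the last index with $T_j\ge A$. Then $T_j<A+h_j\le2A$, and $A_k=A_{k+1}=A$ for $k<j$. For these $k$, (10) gives
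$$A(W_k-W_{k+1})\ge D_k+2\theta_k\bar\delta_k. \tag{11}$$
Put $U_k=2(f(x_k)-f^*)+A\|p_k\|^2$. We have
$$f(x_{k+1})-f(x_k)=\bar\delta_k-\delta_k-p_k^Tu_k-(1+\beta_k)\|p_k\|^2,$$
so (10) also gives
$$U_k-U_{k+1}\ge\|u_k\|^2+2p_k^Tu_k+2(1+\beta_k)\|p_k\|^2\ge h_k\|p_k\|^2. \tag{12}$$
By (4) and (9), $\|p_{k+1}\|^2\le\|p_k\|^2+\theta_kD_k$. Together with (9), (11) and (12), this yields
$$h_kW_{k+1}\le h_k\|p_k\|^2+h_k\theta_kD_k+2\theta_k\bar\delta_k\le U_k-U_{k+1}+A(W_k-W_{k+1}).$$
Sum over $k<j$, and use (8) and the monotonicity of $W_k$:
$$128\kappa W_j\le(T_0-2A)W_j\le U_0+AW_0\le4\kappa r^2.$$
Thus $W_k\le r^2/32$ at the final index $k$, where also $A_k\le7$.

The function $f-\ell_k$ is nonnegative and has a $1$-Lipschitz gradient. Evaluating it at $x_k-u_k$ shows that $\|u_k\|^2\le2\delta_k$. By the Cauchy–Schwarz inequality,
$$\|F_k\|^2\le\big(\|p_k\|+\sqrt{2\delta_k}\big)^2\le(1+A_k)W_k\le r^2/4.\qquad\square$$

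**Theorem 1.** *Let $F\in\mathcal F(L,\mu)$ with known $L$ and $\kappa\ge8$, and let $K\ge1$ and $0<\epsilon\le1/2$. The RTT method has overshoot $K$ and cost*
$$O\big(\sqrt\kappa\ln(1/\epsilon)+\Gamma(\kappa,K)\big).$$
*Including all line search trials, it evaluates $F$ at most $O(\sqrt\kappa\ln(1/\epsilon)+\Gamma(\kappa,K)\ln\kappa)$ times. All constants are absolute.*

**Proof.** Lemma 1 gives the overshoot bound. By Lemmas 1 and 4, $\lceil\log_2(1/\epsilon)\rceil$ stages suffice.

If $\omega\le\kappa$, the choice of $A$ gives
$$A\omega\le8(\kappa^2\omega)^{1/3},\qquad \kappa/\sqrt A\le\sqrt\kappa+(\kappa^2\omega)^{1/3}.$$
By Lemma 3 and Step 0, every stage therefore has $O(\sqrt\kappa+\min\{\kappa,(\kappa^2\omega)^{1/3}\})$ steps.

Number the stages from $0$. In stage $i\ge1$ we have $M/r\ge2^iK$. The function $-\ln(1-s)$ is convex and vanishes at $0$, so this stage has $\omega\le4^{1-i}\min\{1,\omega(K)\}$. Summing a geometric series proves the cost bound.

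The same sum shows that there are $O(\Gamma(\kappa,K))$ short steps in total. Each uses $O(\ln\kappa)$ evaluations, and every other step uses one. □

**Remark 1.** Suppose a closed convex set $\Omega$ meets $X^*$, and let $P_\Omega$ be the projection onto it. The map $F(x)+L(x-P_\Omega x)$ is symmetric, monotone and $2L$-Lipschitz, with zero set $\Omega\cap X^*$. Theorem 1 applies to this map whenever it satisfies an error bound. The iterates need not lie in $\Omega$.

## 4. Lower Bounds and Applications

Throughout this section $x_0=0$, and superscripts on vectors denote coordinates. Rescaling $F$ and $x$ allows us to choose $L$ and $r=\|F(0)\|$ freely.

### 4.1. Application to Residual Line Searches

A *chain of length $N$* for a map $F$ consists of nested subspaces $V_0\subset\dots\subset V_N$, with $\dim V_j=j$, such that for every $j<N$,
$$x\in V_j,\quad\|F(x)\|\le Kr\quad\Longrightarrow\quad F(x)\in V_{j+1},\quad\|F(x)\|>\epsilon r. \tag{13}$$

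**Lemma 5.** *If some $F\in\mathcal F(L,\mu)$ has a chain of length $N$, every method of type S or D with overshoot $K$ has worst-case cost at least $N+1$. The same holds within the subclass of $C^\infty$, $\mu$-strongly monotone maps.*

**Proof.** For type S, apply (13) inductively.

For type D, let $Q$ bound the number of calls, and let $F$ act on $\mathbf R^d$. Choose an orthonormal basis $w_1,\dots,w_d$ whose first $j$ vectors span $V_j$. For a linear isometry $Z:\mathbf R^d\to\mathbf R^{d+Q}$, put
$$F_Z(x)=ZF(Z^Tx)+\mu(x-ZZ^Tx).$$
This map belongs to the same class as $F$, and $\|F_Z(x)\|\ge\|F(Z^Tx)\|$.

Choose $Zw_{j+1}$ when the method asks to retain its $(j+1)$st vector. Take it orthogonal to the earlier images and to all points called so far, including the current one. At the end, choose the remaining images by the same rule.

A call made after $j$ vectors have been retained then has $Z^Tx\in V_j$, and $\|F_Z(x)\|$ does not depend on later choices. The method cannot retain a value of norm greater than $Kr$, since completing $Z$ at that moment would contradict its overshoot bound. By (13), each of the first $N$ retained vectors is determined by the images already chosen and has norm greater than $\epsilon r$. □

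**Theorem 2.** *Let $\kappa\ge8$, $K\ge1$ and $0<\epsilon\le1/2$. Consider a method of type S or D with overshoot $K$, and take the worst case over all dimensions.*

*(a) On $\mathcal F(L,\mu)$, its cost is at least*
$$\max\Big\{\tfrac14\sqrt\kappa\ln(1/\epsilon),\ \tfrac3{16}\Gamma(\kappa,K)\Big\}.$$

*(b) On the $C^\infty$ symmetric maps with $\mu I\preceq F'(x)\preceq LI$, its cost is at least*
$$\max\Big\{\tfrac14\sqrt\kappa\ln(1/\epsilon),\ \tfrac12\big(\kappa/(24K)\big)^{2/3}\Big\}.$$

**Proof.** Take $L=1$. We construct three chains and apply Lemma 5. If an integer $J$ or $N$ below is zero, the corresponding bound holds because every cost is at least one.

*The second bound in (a).* Put
$$J=\lfloor\Gamma/4\rfloor,\qquad \rho=\min\{1,\omega(K)/J\},\qquad b=1+\rho,\qquad \Delta=1+2/\sqrt\rho.$$
Then
$$J\Delta\le3\max\big\{J,\sqrt{J^3/\omega(K)}\big\}\le3\kappa/4.$$
For $1\le i\le J$, let $a_i=(b^i-b^{i-1})^{1/2}$, and define
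$$F^i(x)=a_i\phi_i(x^i/a_i),\qquad \phi_i(t)=-1+\mu\min\{t,0\}+(t-i\Delta)_+. \tag{14}$$
The slopes of $\phi_i$ lie in $[0,1]$, and its zero is $t_i^*=i\Delta+1\le\kappa$. On each of its three linear pieces, $|\phi_i(t)|\ge\mu|t-t_i^*|$. Hence $F\in\mathcal F(1,\mu)$.

Write $a=(a_1,\dots,a_J)$. Then $F(0)=-a$ and $r^2=b^J-1$. Since $b^J\le e^{\omega(K)}$, we have $(K^2-1)r^2\le1$, also when $K=1$. Therefore
$$K^2r^2\le b^J. \tag{15}$$

Let $V_j=\operatorname{span}\{a,e_1,\dots,e_{j-1}\}$ for $j\ge1$. Condition (13) is clear for $j=0$. If $1\le j<J$ and $x\in V_j$, there is a number $t$ with $x^i=a_it$ for all $i\ge j$.

Suppose $t>(j+1)\Delta$, and let $l\le J$ be the largest index with $t>l\Delta$. Then $l-1\ge j$ and $\phi_{l-1}(t)>\Delta-1$, while $\phi_i(t)=-1$ for $i>l$. Since $b\le2$,
$$\|F(x)\|^2>a_{l-1}^2(\Delta-1)^2+\sum_{i>l}a_i^2=4b^{l-2}+b^J-b^l\ge b^J.$$
By (15), $\|F(x)\|\le Kr$ thus forces $t\le(j+1)\Delta$. In that case the values $\phi_i(t)$ with $i>j$ are all equal and at most $-1$. Hence $F(x)\in V_{j+1}$. Since the $a_i$ increase,
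$$\|F(x)\|^2\ge\sum_{i>j}a_i^2\ge(1-j/J)r^2.$$
We obtain a chain of length $\lceil3J/4\rceil$, so the cost is at least $3J/4+1\ge3\Gamma/16$.

*The second bound in (b).* Put $J=\lfloor(\kappa/(24K))^{2/3}\rfloor$ and $\Delta=6K\sqrt J$, so that $J\Delta\le\kappa/4$. Choose a $C^\infty$ function $\varphi$ that vanishes on $(-\infty,0]$ and satisfies $0\le\varphi'\le1/2$ and $\varphi(t)\ge(t-1)/2$. Set
$$F^i(x)=-1+\mu x^i+\varphi(x^i-i\Delta).$$
Here $r=\sqrt J$. Use the same subspaces with $a=(1,\dots,1)$, and let $t$ be the common value of the coordinates $i\ge j$ of $x\in V_j$.

If $t>(j+1)\Delta$, then $F^j(x)>3K\sqrt J-3/2>Kr$. Otherwise the coordinates $F^i(x)$ with $i>j$ are equal and at most $-3/4$. Then $F(x)\in V_{j+1}$, and $\|F(x)\|^2\ge\frac9{16}(J-j)>r^2/4$ for $j\le J/2$. This gives a chain of length $\lceil J/2\rceil$.

*The first bound in (a) and (b).* This is the classical Chebyshev bound [12,17]. Put $N=\lfloor\frac14\sqrt\kappa\ln(1/\epsilon)\rfloor$. Let $C$ be the Chebyshev polynomial of degree $N$ on $[\mu,1]$, with maximum modulus one there and extremal points $\lambda_0,\dots,\lambda_N$. Let $c_i$ be the Lagrange weights for evaluation at $0$. Their signs alternate, so
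$$S:=\sum_i|c_i|=|C(0)|\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^N<\frac1\epsilon.$$
Take $F(x)=Hx-g$, where $H=\operatorname{diag}(\lambda_i)$ and $g^i=|c_i|^{1/2}$. Then $r^2=S$. For a polynomial $P$ of degree at most $N$ with $P(0)=1$,
$$1=\sum_ic_iP(\lambda_i)\le\sqrt S\,\|P(H)g\|.$$
Thus $\|P(H)g\|\ge r/S>\epsilon r$. The Krylov subspaces of $(H,g)$ therefore form a chain of length $N+1$. □

Theorems 1 and 2(a) prove (3). Strong monotonicity changes the answer only for $K$ close to one.

**Corollary 1.** *On the $\mu$-strongly monotone maps in $\mathcal F(L,\mu)$, with $\kappa\ge8$ and $0<\epsilon\le1/2$, the optimal cost for $K\ge2$ is*
$$\Theta\big(\sqrt\kappa\ln(1/\epsilon)+(\kappa/K)^{2/3}\big).$$
*For $1\le K<2$, the same lower bound holds and is attained up to a factor $O((\ln\kappa)^{1/3})$.*

**Proof.** The lower bound is Theorem 2(b). For $K\ge2$, use Theorem 1 and $\omega(K)\le4/(3K^2)$.

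For smaller $K$, first take one step $x_1=x_0-F_0/L$. The map $x-F(x)/L$ is a $(1-1/\kappa)$-contraction, so $\|F_1\|\le(1-1/\kappa)\|F_0\|$. Starting RTT at $x_1$ with the original limit $M$ gives $\omega\le\ln\kappa$. □

Theorem 2 places no restriction on memory, scaling or CG parameters. It covers spectral, two-term and three-term directions, quasi-Newton updates in the span of past data with a scalar initial matrix, and unpreconditioned Newton–Krylov steps based on difference quotients. Whenever the safeguards of such a method bound its overshoot independently of $\mu$, halving the residual costs $\Omega(\kappa^{2/3})$ in the worst case.

### 4.2. Application to Hyperplane Projection Methods

An unconstrained projection method chooses a trial point $m_k$ and sets
$$x_{k+1}=x_k-q_kF(m_k),\qquad q_k=\frac{F(m_k)^T(x_k-m_k)}{\|F(m_k)\|^2}. \tag{16}$$
We allow any $m_k$ in the span of $F(x_0),\dots,F(x_k),F(m_0),\dots,F(m_{k-1})$ that passes the angle test
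$$F(m_k)^T(x_k-m_k)\ge c\,\|F(m_k)\|\,\|x_k-m_k\|, \tag{17}$$
with a fixed $c\in(0,1]$. The relative error criterion of Solodov and Svaiter [9] implies such a test. The line search of [1] has a multiple of $\|x_k-m_k\|$ in place of $c$, so (17) is its scale-invariant counterpart.

The step (16) can produce large residuals $F(x_{k+1})$, which the method may use. A separate argument is therefore needed.

**Theorem 3.** *There is an absolute constant $C>0$ with the following property. For every $c\in(0,1]$ and $\kappa\ge8$, there is a $\mu$-strongly monotone $F\in\mathcal F(L,\mu)$ on which every method of the form just described needs at least $Cc^4\kappa^{2/3}-1$ iterations to halve the residual.*

**Proof.** Take $L=2$ and $\mu=2/\kappa$. Put
$$\eta=\frac{c^2}{12800},\qquad J=\Big\lfloor\Big(\frac{c^2\eta^2\kappa}{768}\Big)^{2/3}\Big\rfloor.$$
We may assume $J\ge1$. Set $\alpha=\eta/(2\sqrt J)$ and $\Delta=8/(c\alpha)$. With coordinates numbered $0,\dots,J$, define
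$$a=(1,\alpha,\dots,\alpha),\qquad w=\Delta\,(J+1,\alpha,2\alpha,\dots,J\alpha),$$
$$\pi(x)=(x-w)_+,\qquad F(x)=\mu x-a+\pi(x).$$
This map is symmetric, $\mu$-strongly monotone and $2$-Lipschitz. Its zero satisfies $0\le x^*\le w+a$, so $\|x^*\|\le R:=4J\Delta$. The choice of $J$ gives $3\mu R/c\le\eta/2$.

Let $\sigma_k$ be the largest zeroth coordinate among $x_0,\dots,x_k,m_0,\dots,m_{k-1}$. Let $E_k$ be the norm of $\pi(x_k)$ with its zeroth coordinate omitted. Define
$$P_k=\sigma_k+48(\sigma_k-x_k^0)+E_k/\eta.$$
We claim that
$$\sigma_k\le(J-1)\Delta\quad\Longrightarrow\quad P_{k+1}\le P_k+99\Delta. \tag{18}$$

*Preliminary estimates.* Drop the index $k$, and write
$$G=\|F(m)\|,\qquad \lambda=\|x-m\|,\qquad t=qG.$$
We may assume $\lambda>0$. By (17), $c\lambda\le t\le\lambda$. Monotonicity gives $\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-t^2$ at every step. Hence $\|x\|\le2R$, $t\le R$ and $\|m\|\le3R/c$. The last bound also holds if $F(m)=0$. It follows that
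$$F(m)=-e_0+b+\pi(m),\qquad\|b\|\le\eta. \tag{19}$$

Let $i\ge1$ be the least index with $i\Delta\ge\sigma$. The relation $z^i=\alpha z^0$ passes from $z$ to $F(z)$ whenever $z^0\le i\Delta$. By induction it holds for all previous points and residuals, and hence for $m$.

If $m^0>\sigma+2\Delta$, then $\pi^i(m)>8/c$, and (19) gives $G\ge\|\pi(m)\|/2>4/c$. Otherwise $\pi^0(m)=0$, and $G\ge\sqrt{1+\|\pi(m)\|^2}-\eta$. In both cases,
$$G\ge\tfrac12\max\{1,\|\pi(m)\|\},\qquad q\le2\lambda. \tag{20}$$

Since $x^0\le\sigma$, we have $E=\|\pi(x)\|$. Put $E'=\|(x-q\pi(m)-w)_+\|$. Then $E'\le E$, and (19) gives $E_{k+1}\le E'+\eta q$. Finally, put $\gamma=\pi(m)^T\pi(x)/G$.

*Case 1: $\gamma\le t/2$.* Coordinatewise comparison gives $\pi(m)^T(x-m)\le\pi(m)^T\pi(x)$. Since $tG=F(m)^T(x-m)$, (19) yields
$$tG/2\le m^0-x^0+\eta\lambda\le2t/c.$$
Thus $G\le4/c$, which implies $m^0\le\sigma+2\Delta$ and $\pi^0(m)=0$. Also $\eta\lambda\le tG/4$, so $m^0-x^0\ge tG/4\ge q/16$.

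Replacing $\sigma$ by $\max\{\sigma,m^0\}$ increases $P$ by at most $98\Delta$. The step (16) then increases $x^0$ by an amount in $[q/2,2q]$. It raises $\sigma$ by at most $2q$, lowers $\sigma-x^0$ by at least $q/16$, and raises $E/\eta$ by at most $q$. Its net contribution is at most $2q-3q+q=0$. This proves (18) in Case 1.

*Case 2: $\gamma>t/2$.* Both $m$ and $x_{k+1}$ lie within distance $\lambda$ of $x$. With (20), this gives
$$P_{k+1}-P_k\le99\lambda-(E-E')/\eta. \tag{21}$$
Since $\Delta\ge1$, this suffices when $\lambda\le1$. Suppose $\lambda>1$.

If $\lambda\ge E/4$, then $\gamma\ge cE/8$. If $\lambda<E/4$, nonexpansiveness of $\pi$ gives $\pi(m)^T\pi(x)\ge3E^2/4$ and $G\le2+E+\lambda\le2E$. So $\gamma\ge cE/8$ in this case too. Because $\pi(m)\ge0$, (20) yields
$$E'^2\le\Big\|\pi(x)-\frac q8\pi(m)\Big\|^2\le E^2-\frac{t\gamma}4+\frac{t^2}{16}\le E^2-\frac{t\gamma}8.$$
Here $E>0$, since $\gamma>0$. Hence
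$$E-E'\ge\frac{t\gamma}{16E}\ge\frac{c^2\lambda}{128}=100\eta\lambda,$$
and (21) proves (18).

We have $P_0=0$ and $\sigma_k\le P_k$. By induction, $\sigma_k\le(J-1)\Delta$ for all $k\le(J-1)/99$. Every point $z$ produced up to that time satisfies
$$\|F(z)\|\ge|F^0(z)|\ge1-\mu R>\|a\|/2.$$
The theorem follows from the definition of $J$. □

## 5. Conclusions

For Lipschitz symmetric monotone equations with a global error bound, formula (3) gives the optimal number of retained residuals at every level of overshoot, for span methods and for deterministic methods. A three-term recurrence attains it, so additional memory cannot improve the worst-case order in unrestricted dimension. Any fixed overshoot excludes the CG rate, and so does a fixed angle test in a projection method with span directions.

The RTT method requires $L$ and $\mu$. Its constants have not been optimized, and it has not been tested numerically. We do not know whether the logarithmic factor in its total number of evaluations can be removed, or whether the exponent in Theorem 3 is attained under the test (17).
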